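# Structural sample-based detectability of nonlinear continuous-time networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider nonlinear continuous-time systems on a convex state set whose Jacobian is bounded and has a prescribed, uniformly strict sign pattern. Some state variables are measured at irregular times. We determine exactly which sign patterns and sensor sets guarantee sample-based exponential incremental integral input/output-to-state stability (i-iIOSS) for all such systems, all inputs, and all sampling sequences with bounded gaps, however large the bound. The condition is a finite test on the signed interaction graph. If it fails, a single system with this graph, whose inputs modulate the interaction strengths, is undetectable under every sampling sequence with a prescribed minimal gap. For strongly connected graphs with $n$ nodes we list all suitable sensor sets. A chain needs one sensor, a feedback loop needs two, and every other graph needs at least $n-2$. The condition yields robust stability of sample-based moving horizon estimation, which we illustrate for hormonal feedback loops.

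## 1 Introduction

In many estimation problems, neither the model parameters nor the measurement times are under the designer's control. Endocrine regulation is a typical case. It is well known which hormone stimulates or inhibits which, but the strengths of these interactions differ between patients, and blood is drawn rarely and irregularly. One would like to decide from the interaction diagram alone whether such data suffice for state estimation.

Krauss, Lopez and Müller [1] identified a suitable detectability notion, sample-based i-iIOSS, building on the discrete-time theory in [2]. They showed that its exponential version makes a sample-based moving horizon estimation (MHE) scheme robustly stable. For linear systems they derived the property from the sample counts in [3,4]. For nonlinear systems their sufficient condition is an inequality along all pairs of trajectories, and in their biomedical example detectability is tested by simulation.

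Other results on sampled nonlinear observability concern sufficiently fast sampling [5] or generic systems [6]. Strong structural controllability and observability [7–9] give guarantees for all linear systems with a given graph, but presuppose continuous access to the signals.

Closest to the present work is the theory of sign variations for tridiagonal and cyclic systems [10–14]. For these two graph types, it shows that certain coordinates of a nonzero solution can vanish together only finitely often; see, e.g., [14, Theorem 4]. Total positivity is also used for sample counts in [15]. To our knowledge, no characterization for general graphs has been available.

Our contributions are the following. For an arbitrary signed directed graph, we give a necessary and sufficient condition under which every compatible nonlinear system, in the sense of Assumption 3, is sample-based exponentially i-iIOSS for every sampling set (Section 3). The main step is to determine all sign vectors to which the difference of two trajectories can return. Robust stability of MHE follows without any requirement that sampling be fast (Section 4). For strongly connected graphs we solve the condition explicitly and bound the number of samples that determine the state (Section 5). Section 6 treats hormonal feedback loops.

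*Notation:* The Euclidean norm is $|\cdot|$, and $e_i$ is the $i$th unit vector. For $x\in\mathbb R^n$ and an index set $S$, $x_S$ is the corresponding subvector. The vector $\operatorname{sgn}x\in\{-1,0,1\}^n$ is defined entrywise. A *component* of a directed graph is a strongly connected component.

## 2 Preliminaries and setup

We consider
$$\dot x=f(x,u,w),\qquad y=x_S+v,\tag{1}$$
where $S\subseteq V=\{1,\dots,n\}$ is the set of measured variables. The state lies in a closed convex set $\mathcal X\subseteq\mathbb R^n$. The input $u$ and the disturbances $w,v$ are measurable and locally bounded, with values in $\mathcal U,\mathcal W,\mathcal V$. As in [1], the sets $\mathcal W,\mathcal V$ are closed and contain zero, and solutions are unique, exist for $t\ge0$, and stay in $\mathcal X$. For two solutions with the same input, $\Delta x,\Delta y,\Delta w,\Delta v$ denote the differences of the respective signals.

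**Definition 1 (Sampling set [1,2]).** Let $d_1,d_2,\ldots\in[0,d_{\max}]$ with $d_{\max}<\infty$ and $\sum_k d_k=\infty$. The sampling set $K$ consists of the sets $K_i=\{d_i,\ d_i+d_{i+1},\ \dots\}$, $i\ge1$.

Each $K_i$ meets every interval $[t,t+d_{\max}]$ with $t\ge0$.

**Definition 2 (Sample-based i-iIOSS [1]).** System (1) is *sample-based exponentially i-iIOSS* with respect to $K$ if there are $c,\eta>0$ such that
$$|\Delta x(t)|^2\le c\Big(e^{-\eta t}|\Delta x(0)|^2+\int_0^te^{-\eta(t-\theta)}|\Delta w(\theta)|^2d\theta+\sum_{\theta\in K_i\cap[0,t]}e^{-\eta(t-\theta)}\big(|\Delta y(\theta)|^2+|\Delta v(\theta)|^2\big)\Big)\tag{2}$$
for all $t\ge0$, all $K_i\in K$, and all pairs of solutions with a common input. It is *sample-based i-iIOSS* if this holds with the squares replaced by $\mathcal K_\infty$ functions.

Let $G$ be a signed directed graph on $V$. Each arc $j\to i$, $j\ne i$, has a sign $s=\pm1$. We allow two arcs of opposite signs from $j$ to $i$, which models an interaction of unknown or varying sign. Let $L\subseteq V$ be a possibly empty set of *leaky* nodes, which are known to be subject to degradation.

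For $0<a\le b$, let $Q(a,b)$ be the set of matrices $A$ such that

- $|A_{ij}|\le b$ for all $i,j$;
- $A_{ij}=0$ if $i\neq j$ and there is no arc $j\to i$;
- $sA_{ij}\ge a$ if there is exactly one arc $j\to i$ and its sign is $s$.

Let $Q_L(a,b)$ be the subset on which also $A_{ii}\le-a$ for $i\in L$. Both sets are convex and compact.

**Assumption 3 (Compatibility with $(G,L)$).** The functions $f$ and $\partial f/\partial x$ are continuous. For some $0<a\le b$ and all arguments,
$$\frac{\partial f}{\partial x}(x,u,w)\in Q_L(a,b),\qquad |f(x,u,w_1)-f(x,u,w_2)|\le b|w_1-w_2|.$$

If $f$ is $C^1$, the sets $\mathcal X,\mathcal U,\mathcal W$ are compact, and $\mathcal W$ is convex, this is only a condition on the signs of the partial derivatives.

Averaging the Jacobian over the segment between two solutions gives
$$\Delta\dot x=A(t)\Delta x+g(t),\qquad A(t)\in Q_L(a,b),\qquad |g(t)|\le b|\Delta w(t)|,\tag{3}$$
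with $A$ measurable. We call $z$ an *admissible solution* if $\dot z=A(t)z$ for a measurable $A$ with values in some $Q(a,b)$.

## 3 A graph condition for sample-based i-iIOSS

### 3.1 The condition

Fix a nonzero $\sigma\in\{-1,0,1\}^n$. A node is *active* if it can be reached from a node with $\sigma_j\ne0$ by a directed path, possibly of length zero. The active nodes form a union of components. We examine these components one by one, in an order in which all arcs between them point forward.

Each examined node will be labelled *steady* or *free*. Intuitively, a steady node must keep its sign along any solution that returns to $\sigma$, whereas a free node can oscillate.

Let $C$ be the next component. We form an undirected signed graph $C^*$ on $C\cup\{*\}$, in which the extra vertex $*$ represents everything upstream:

- An arc $j\to i$ of sign $s$ within $C$ gives an edge $\{j,i\}$ of sign $s$.
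- An arc $j\to i$ of sign $s$ entering $C$ from a steady node gives an edge $\{*,i\}$ of sign $s\sigma_j$.
- An arc $j\to i$ entering $C$ from a free node gives two edges $\{*,i\}$, one of each sign.

Edges with the same ends and the same sign are identified, so parallel edges have opposite signs. The component is *thin* if $C^*$ has no parallel edges and every node of $C$ has degree at most two in $C^*$. Otherwise it is *thick*.

A *configuration* is a vector $\tau\in\{\pm1\}^C$, extended by $\tau_*=1$. An edge $\{i,j\}$ of sign $s$ is *satisfied* if $s\tau_i\tau_j=1$, and *frustrated* otherwise. A configuration is *aligned* if no edge is frustrated, *opposed* if no edge is satisfied, and *mixed* if it is neither. If there are no edges, it is both aligned and opposed.

Two configurations of a thin component are *equivalent* if they have equally many frustrated edges. Two configurations of a thick component are *equivalent* if both are aligned, both are opposed, or both are mixed. A *completion* of $\zeta\in\mathbb R^C$ is a configuration that agrees with $\operatorname{sgn}\zeta$ at the nonzero entries of $\zeta$.

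**Definition 4 (Recurrent and persistent sign vectors).** The component $C$ *passes* if all completions of $\sigma_C$ are equivalent. It is then called aligned, opposed or mixed according to these completions. The nodes of a mixed component are labelled free, except for nodes of degree one in a thin component. All other nodes of $C$ are labelled steady.

The vector $\sigma$ is *recurrent* if every active component passes. It is *persistent* if, in addition, no opposed component contains a leaky node.

Flipping a node changes the status of all its edges. This gives the following explicit rules.

- **(R1)** If $\sigma_C$ has no zero, then $C$ passes.
- **(R2)** A thin component passes if and only if every zero node has two edges, leading to nonzero vertices $j,k$, whose signs $s,s'$ satisfy $s\sigma_j=-s'\sigma_k$. Here $\sigma_*=1$.
- **(R3)** A thick component containing a zero passes if and only if all completions are mixed.

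In particular, a passing component that contains a zero is mixed, and $\sigma_j\ne0$ at every steady node. The construction of later graphs $C^*$ is therefore well defined.

For example, take two nodes with arcs in both directions and $\sigma=(0,1)$. If both arcs are positive, the component is thin and $\sigma$ is not recurrent. If they have opposite signs, the component is thick and $\sigma$ is recurrent. The second case contains the familiar aliasing of the harmonic oscillator.

We can now state the main result.

**Theorem 5 (Necessary and sufficient condition).** Let $G$, $L$ and $S$ be arbitrary.

(a) Suppose that no persistent sign vector satisfies $\sigma_S=0$. Then every system (1) satisfying Assumption 3 is sample-based exponentially i-iIOSS with respect to every sampling set. The constants $c,\eta$ depend only on $G,L,S,a,b$ and $d_{\max}$.

(b) Suppose that some persistent sign vector satisfies $\sigma_S=0$, and let $d_{\min}>0$. Then there is a bilinear system (1) satisfying Assumption 3 that is not sample-based i-iIOSS with respect to any sampling set whose gaps are all at least $d_{\min}$.

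Both proofs use the shape of a thin component, which is one of the following.

- *A cycle* with at least three nodes and no edge to $*$. By strong connectivity, $G$ contains this cycle as a directed cycle in at least one orientation.
- *A path*, possibly a single node. Each edge within $C$ comes from two arcs of equal sign, one in each direction. Edges to $*$ occur only at the ends. If there are two, we split $*$ into two copies, so that $C^*$ is again a path.

### 3.2 Sufficiency

Let $\nu^-(\zeta)$ and $\nu^+(\zeta)$ be the smallest and largest numbers of frustrated edges among the completions of $\zeta$. Part (ii) of the next lemma is the classical variation diminishing property [10–14]. We include a proof because we need it with measurable coefficients and upstream inputs.

**Lemma 6.** Suppose that the test for $\sigma$ has reached $C$. Let $z$ be an admissible solution on a compact interval $J$. Assume that throughout $J$ the inactive coordinates vanish, $\operatorname{sgn}z_j=\sigma_j$ for all steady nodes of earlier components, and $z_C\neq0$ if $C^*$ has no edge to $*$. Then the following hold for $t<t'$ in $J$.

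(i) If $z_C(t)$ has an aligned completion $\tau$, then $\operatorname{sgn}z_C(t')=\tau$. If $z_C(t')$ has an opposed completion $\tau$, then $\operatorname{sgn}z_C(t)=\tau$.

(ii) If $C$ is thin, then $\nu^+(z_C(t'))\le\nu^-(z_C(t))$.

**Proof.** In each case $C^*$ has no parallel edges. Put $z_*\equiv1$ and $A_{i*}=\sum_{j\notin C}A_{ij}z_j$, and regard each edge $\{*,i\}$ as an arc $*\to i$. Then $(z_C,z_*)$ solves a linear system on $J$. The coefficient of each arc has the sign of its edge, and its modulus is bounded above and away from zero. Multiplying $z_i$ by $\exp(-\int A_{ii})$ removes the diagonal and preserves these properties.

The Peano–Baker series expresses $z_i(t')$ as a sum over directed walks ending at $i$. A walk of length $k$ from a vertex $p$ with $z_p(t)\neq0$ contributes a term of exact order $(t'-t)^k$. Its sign is $\operatorname{sgn}z_p(t)$ times the product of the signs along the walk. Every node of $C$ is reached by some such walk.

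If $\tau$ is an aligned completion of $z_C(t)$, all these terms have sign $\tau_i$. This proves the first claim in (i). Reversing time changes the sign of every coefficient and so exchanges satisfied and frustrated edges. This gives the second claim.

For (ii), first let $t'-t>0$ be small. Nonzero entries keep their signs. A zero entry takes the sign contributed by the shortest walks from nonzero vertices, provided these walks agree. Consider a maximal run of zeros of $z_C(t)$ together with its incident edges. If the run ends at a node of degree one, all its edges become satisfied.

Otherwise the run lies between nonzero vertices $p$ and $q$, possibly equal. In terms of directed distance, the nodes closer to the side of $p$ form an initial segment, and those closer to the side of $q$ form a final segment. At most one node is tied. All edges from $p$ through the initial segment become satisfied, and likewise for $q$. At a tied node, either the two shortest walks agree and both edges become satisfied, or they disagree and exactly one edge is satisfied, whatever sign the node is given.

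Hence every completion of $z_C(t')$ has at most one frustrated edge in the run. This is the minimum possible, because the signs at $p$ and $q$ fix the parity of that number. Summing over the runs,
$$\nu^-(z_C(t'))=\nu^+(z_C(t'))=\nu^-(z_C(t))$$
for $t'$ slightly larger than $t$. By time reversal, both counts equal $\nu^+(z_C(t))$ for $t'$ slightly smaller than $t$.

The times with $\nu^-\neq\nu^+$ therefore have no accumulation point in $J$. The count is constant between these times, and at each of them it falls from $\nu^+$ to $\nu^-$. This proves (ii). ∎

**Lemma 7.** If an admissible solution has the sign vector $\sigma\ne0$ at two times $t_0<t_1$, then $\sigma$ is recurrent. Moreover, on $[t_0,t_1]$ the inactive coordinates vanish and the steady coordinates keep their signs.

**Proof.** No arc leads from an active to an inactive node. The inactive coordinates thus solve a closed linear system, and they vanish.

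We proceed by induction over the active components. If $C^*$ has no edge to $*$, then $\sigma_C\neq0$ and $z_C$ solves a closed linear system, so $z_C$ never vanishes. Thus Lemma 6 applies on $[t_0,t_1]$.

If $\sigma_C$ has an aligned completion $\tau$, then $\operatorname{sgn}z_C=\tau$ on $(t_0,t_1]$. Hence $\sigma_C=\tau$, the component passes, and all its nodes keep their signs. The same holds for an opposed completion.

Otherwise all completions are mixed. A thick component then passes and has no steady node. For a thin component and $t_0<t<t_1$,
$$\nu^+(\sigma_C)\le\nu^-(z_C(t))\le\nu^+(z_C(t))\le\nu^-(\sigma_C).$$
All four numbers are equal, so $C$ passes. A node of degree one never vanishes, since this would force $\nu^-<\nu^+$. ∎

**Lemma 8.** Suppose that no persistent sign vector satisfies $\sigma_S=0$. Let $z$ be a bounded solution of $\dot z=A(t)z$ on $(-\infty,0]$ with $A(t)\in Q_L(a,b)$. If $z_S(t_k)=0$ for a sequence $t_k\to-\infty$, then $z\equiv0$.

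**Proof.** Otherwise some $\sigma\neq0$ with $\sigma_S=0$ is the sign vector of $z$ at infinitely many $t_k$. Let $t^*$ be one of these times. By Lemma 7, $\sigma$ is recurrent. It is not persistent, so some opposed component contains a leaky node $i$.

This component has no parallel edges. Hence $i$ and all its active in-neighbours are steady, and by Lemma 7 they keep their signs on $(-\infty,t^*]$. All edges at $i$ are frustrated, so $\frac{d}{dt}|z_i|\le-a|z_i|$ on this interval. Since $z_i(t^*)\ne0$, the solution is unbounded as $t\to-\infty$, a contradiction. ∎

**Proof of Theorem 5(a).** We claim that there are $T,\kappa>0$ such that
$$|z(0)|\le\tfrac12\max_{[-T,0]}|z|+\kappa\sup_{\theta\in\Theta}|z_S(\theta)|\tag{4}$$
whenever $\dot z=A(t)z$ with $A(t)\in Q_L(a,b)$, and $\Theta\subseteq[-T,0]$ meets every closed subinterval of length $d_{\max}$.

If not, take a counterexample $(A^k,z^k,\Theta^k)$ for $T=\kappa=k$, normalized by $\max|z^k|=1$. Then $|z^k(0)|>1/2$, and $|z^k_S|<1/k$ on $\Theta^k$. Along a subsequence, $z^k\to z$ uniformly and $A^k\to A$ weak-$*$ on every compact interval. Convexity and compactness give $A(t)\in Q_L(a,b)$ almost everywhere, and passing to the limit in the integral equation gives $\dot z=Az$. Moreover, $|z|\le1$, $z(0)\ne0$, and $z_S$ has a zero in every closed interval of length $d_{\max}$. This contradicts Lemma 8 and proves (4).

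Now consider (3) and $t\ge T$. Let $z$ solve the homogeneous equation with $z(t-T)=\Delta x(t-T)$. On $[t-T,t]$ we have
$$|\Delta x-z|\le be^{nbT}\int_{t-T}^t|\Delta w|\,d\theta .$$
Apply (4) on this interval with the times in $K_i$, use $\Delta x_S=\Delta y-\Delta v$, and square. For a constant $c_1$ this yields
$$|\Delta x(t)|^2\le\tfrac12\max_{[t-T,t]}|\Delta x|^2+c_1\Big(\int_{t-T}^t|\Delta w|^2d\theta+\sum_{K_i\cap[t-T,t]}\big(|\Delta y|^2+|\Delta v|^2\big)\Big).\tag{5}$$

Choose $\eta$ with $e^{\eta T}=3/2$, and define
$$m(t)=\max_{0\le\theta\le t}e^{\eta\theta}|\Delta x(\theta)|^2,\qquad W(t)=\int_0^te^{\eta\theta}|\Delta w|^2d\theta+\sum_{\theta\in K_i\cap[0,t]}e^{\eta\theta}\big(|\Delta y|^2+|\Delta v|^2\big).$$
If the maximum in $m(t)$ is attained at some $\theta\ge T$, then (5) gives $m(t)\le\frac34m(t)+\frac32c_1W(t)$. Otherwise Grönwall's inequality gives $m(t)\le c_2(|\Delta x(0)|^2+W(t))$, where $c_2$ depends only on $n,b,T$. Hence (2) holds with $c=\max\{6c_1,c_2\}$. ∎

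### 3.3 Necessity

We now show that Definition 4 misses no obstruction: every recurrent sign vector lies on a periodic solution. We first construct the solution at the level of signs.

A *move* along an arc $j\to i$ of sign $s$ replaces $\tau_i$ by $s\tau_j$. In $C^*$ we allow moves along the arcs of $G$ within $C$, and from $*$ along each edge $\{*,i\}$. For a passing component, let $\mathcal T_C$ be the set of configurations that are equivalent to the completions of $\sigma_C$ and agree with $\sigma$ at the steady nodes.

**Lemma 9.** Any element of $\mathcal T_C$ can be transformed into any other by moves. Every free node takes both signs in $\mathcal T_C$. If $C$ is thin and mixed, the edge at any given node of degree one is satisfied in some element of $\mathcal T_C$.

The proof is combinatorial and is given in the appendix.

**Lemma 10.** If $\sigma$ is recurrent, there is a periodic admissible solution $z$, with periodic $A$, such that $\operatorname{sgn}z(0)=\sigma$. If $\sigma$ is persistent, $A$ can be chosen with values in some $Q_L(a,b)$.

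**Proof.** All inactive coordinates will be zero.

*Step 1: joining the components.* Let $\mathcal T$ be the product of the sets $\mathcal T_C$. We show by induction on the number of components that any element of $\mathcal T$ can be transformed into any other by moves along arcs between active nodes.

Transform the last component using Lemma 9. A move from $*$ corresponds to an arc from an earlier node. If that node is steady, it already has the required sign. If it is free, we first give it the required sign, using Lemma 9 and the induction hypothesis. Finally, bring the earlier components to their target. These operations on earlier components do not change the last one.

*Step 2: realizing moves.* Let $z$ be admissible on a compact interval, and let $E(t)$ be positive diagonal and Lipschitz. Then $Ez$ is admissible, with matrix
$$EAE^{-1}+\dot EE^{-1}.\tag{6}$$
Using a constant $E$, we can therefore concatenate admissible solutions whose sign vectors match at the junction.

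Fix $B\in Q(1,1)$. Consider a move along $j\to i$, of sign $s$, that flips $\tau_i$. Take $A=se_ie_j^\top+\varepsilon B$ and the initial state $\tau-\frac12\tau_ie_i$. For $\varepsilon=0$, the sign vector at time one is the result of the move. By continuity the same holds for small $\varepsilon>0$, and then the solution is admissible.

*Step 3: passing through $\sigma$.* Choose a directed forest, with the nonzero nodes of $\sigma$ as its roots, that spans the active nodes. Let $F$ be its signed adjacency matrix. Every active entry of $e^{F}\sigma$ is nonzero. The same holds for $e^{A}\sigma$ with $A=F+\varepsilon B$ and small $\varepsilon>0$.

By analyticity, for small $\delta>0$ the vectors $\tau^\pm=\operatorname{sgn}(e^{\pm\delta A}\sigma)$ have no zero at an active node. They complete $\sigma$, so they belong to $\mathcal T$.

Now concatenate a solution from $\sigma$ to $\tau^+$, one from $\tau^+$ through every element of $\mathcal T$ to $\tau^-$, and one from $\tau^-$ to $\sigma$. This gives an admissible solution on some interval $[0,P]$ with sign vector $\sigma$ at both ends. Applying (6) with $E(t)=e^{t\Lambda}$, for a suitable diagonal $\Lambda$, we obtain $z(P)=z(0)$. Extend $z$ and $A$ periodically.

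*Step 4: leaky nodes.* Let $\sigma$ be persistent, and let $i\in L$ be active. We claim that $sz_jz_i>0$ at some time for some arc $j\to i$ of sign $s$. The component of $i$ is not opposed, which leaves three cases.

- If $i$ is free, the claim holds after a move that flips $i$.
- If $i$ has degree one in a thin mixed component, it follows from Lemma 9.
- If the component is aligned and not opposed, it has an edge. Then $i$ has an active in-neighbour, and the corresponding arc has the required property.

On a short closed interval on which $sz_jz_i>0$, add $\mu s$ to $A_{ij}$ and subtract $\mu sz_j/z_i$ from $A_{ii}$, in every period. For $\mu>0$ this preserves both $Az$ and admissibility. For large $\mu$, the mean $\bar A_{ii}$ over a period is at most $-1$. Do this for every active $i\in L$, and set $A_{ii}=-1$ for every inactive $i\in L$.

Finally, apply (6) with the periodic factors $E_{ii}(t)=\exp\int_0^t(\bar A_{ii}-A_{ii})\,d\theta$. Each diagonal entry becomes equal to its mean, so the new matrix lies in some $Q_L(a,b)$. ∎

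**Proof of Theorem 5(b).** Take $z$ and $A(t)\in Q_L(a,b)$ from Lemma 10. After rescaling time and adjusting $a,b$, we may assume that the period is $P=d_{\min}$ and that $b\ge1$. The system
$$\dot x=Ux+w,\qquad y=x_S+v,\qquad \mathcal X=\mathbb R^n,\tag{7}$$
with input $U\in\mathcal U=Q_L(a/2,b)$ satisfies Assumption 3.

Let all gaps of $K$ be at least $P$. Let $\varphi$ be the continuous piecewise linear function with $\varphi(0)=0$ that increases by $\lfloor d_k/P\rfloor P$ over the $k$th gap of $K_1$. Its slope lies in $[1/2,1]$. Hence $U=\dot\varphi\,A(\varphi)$ is an input with values in $\mathcal U$.

For this input and $w=v=0$, both $z(\varphi(t))$ and the zero function solve (7). Their outputs agree on $K_1$, but their difference does not tend to zero. This is incompatible with sample-based i-iIOSS. ∎

The test in Definition 4 is efficient for a given $\sigma$. The search over $\sigma$ is hard in general.

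**Proposition 11.** Deciding whether $(G,L,S)$ satisfies the condition of Theorem 5(a) is coNP-complete.

**Proof.** A component has at most two aligned and two opposed configurations, and these are found by propagating signs along a spanning tree. By (R1)–(R3), persistence can therefore be checked in polynomial time.

For hardness, we use the following NP-complete problem, the recognition of matrices that are not L-matrices [16]. Given a matrix $H$ with entries in $\{-1,0,1\}$, is there a nonzero sign vector $\rho$ such that every row of $H\operatorname{diag}(\rho)$ is zero or contains both signs?

Take one unmeasured node per column, one measured node per row, an arc $j\to k$ of sign $H_{kj}$ for each nonzero entry, and $L=\emptyset$. An active measured node passes exactly when its row contains both signs. Hence $\rho$ solves the problem if and only if $(\rho,0)$ is persistent. ∎

## 4 Sample-based MHE

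The estimator of [1, Section 4] solves a discounted least squares problem over a horizon $M$ whenever a measurement arrives, and it propagates the nominal model in between. Inequality (2) is the detectability assumption used there, with $P_1=I$ and with each of the cost weights $P_2,Q_w,Q_v,R$ equal to $cI$.

**Corollary 12 (Robust stability).** Let Assumption 3 and the condition of Theorem 5(a) hold. Let $K$ be any sampling set, and let the measurement times be $K_s\in K$. Use the above weights, the discount rate $\eta$, and a horizon $M\ge d_{\max}$ with $4c^2e^{-\eta M}<1$. Then there is $\tilde\eta>0$ such that the estimation error $e$ satisfies, for all $t\geq0$,
$$|e(t)|^2\le4c^2\Big(e^{-\tilde\eta t}|e(0)|^2+\int_0^te^{-\tilde\eta(t-\theta)}|w(\theta)|^2d\theta+2\sum_{\theta\in K_s\cap[0,t]}e^{-\tilde\eta(t-\theta)}|v(\theta)|^2\Big).$$

**Proof.** The stability theorem in [1, Section 4.2] gives this bound under (2) and the stated conditions on $M$. Theorem 5(a) provides (2). ∎

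The same weights and horizon serve all compatible systems with given $a,b$ and all sampling sequences with given $d_{\max}$. The constants come from a compactness argument, and we do not obtain numerical values for them.

## 5 Feedback networks and sample-based i-iIOSS

Let $G$ now be strongly connected. Then $C=V$ for every $\sigma$, and $C^*$ reduces to the undirected signed graph $\bar G$ underlying $G$. We call $G$ a *chain* if it is thin and $\bar G$ is a path, a *loop* if it is thin and $\bar G$ is a cycle, and *branched* if it is thick. The sign $\epsilon$ of a loop is the product of its edge signs.

**Theorem 13 (Classification).** Let $G$ be strongly connected, $n\ge2$, and $S\neq\emptyset$. For any $L$, the condition of Theorem 5(a) holds in exactly the following cases.

1. $G$ is a chain, and $S$ contains an end node or two adjacent nodes.
2. $G$ is a loop, and either $S$ contains two adjacent nodes, or $n$ is even, $S$ consists of every second node, and $\epsilon\ne(-1)^{n/2}$.
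3. $G$ is branched, and one of the following holds:
   - all nodes are measured;
   - exactly one node is unmeasured, and $\bar G$ has an aligned or an opposed configuration;
   - exactly two nodes are unmeasured, $\bar G$ has an aligned configuration, and $\bar G$ is bipartite with these two nodes in different classes.

In these cases, under Assumption 3, two solutions with the same $u$ and $w$ coincide if their measured coordinates $x_S$ agree at any $N$ distinct times, where $N$ is as follows.

| Graph | chain | loop, $\epsilon=-1$ | loop, $\epsilon=1$ | branched |
|---|---|---|---|---|
| $N$ | $n$ | $\lceil n/2\rceil$ | $\lfloor n/2\rfloor+1$ | $3$ |

**Proof.** A recurrent $\sigma$ with $\sigma_S=0$ contains a zero. Its component is therefore mixed, and $\sigma$ is persistent. It remains to decide when such a vector exists.

*Chains.* By (R2), none exists if $S$ contains an end node or two adjacent nodes. Otherwise we can choose the signs of the unmeasured nodes from left to right so that (R2) holds at every measured node.

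*Loops.* Again none exists if two measured nodes are adjacent, so assume that no two are. A set of $k$ edges is the frustrated set of a configuration if and only if $(-1)^k=\epsilon$. Declare exactly one edge at each measured node frustrated. If some edge has no measured end, use it to correct the parity. Setting the measured entries to zero then gives a recurrent vector.

If every edge has a measured end, then $S$ consists of every second node. By (R2), the zeros of a recurrent $\sigma$ with $\sigma_S=0$ are exactly the nodes in $S$, and its completions have $n/2$ frustrated edges. Such a vector exists if and only if $\epsilon=(-1)^{n/2}$.

*Branched graphs.* By (R3), the condition holds if and only if every nonzero sign vector supported on $V\setminus S$ has an aligned or an opposed completion. Up to a global sign, there is at most one configuration of each kind. With $r\ge1$ unmeasured nodes, these configurations must cover $2^{r-1}$ patterns, so $r\le2$.

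For $r=1$, either kind suffices. For $r=2$, both kinds must exist, and their entrywise product must differ at the two unmeasured nodes. Given an aligned configuration, the opposed ones are exactly its products with the proper two-colourings of $\bar G$ by $\pm1$. This gives case 3.

*Sample counts.* Suppose that $z=\Delta x$ is nonzero and that $z_S$ vanishes at $t_1<\dots<t_k$. None of the vectors $\operatorname{sgn}z(t_l)$ is recurrent.

For a chain, $\nu^+-\nu^-\ge1$ at each $t_l$, and the counts lie in $[0,n-1]$. Lemma 6(ii) gives $k\le n-1$. For a loop, $\nu^+-\nu^-\ge2$ at each $t_l$. The counts lie in $[0,n]$, and they are odd if $\epsilon=-1$ and even if $\epsilon=1$. Hence $k\le\lceil n/2\rceil-1$ or $k\le\lfloor n/2\rfloor$, respectively.

For a branched graph, suppose that $k\ge3$. The vector $z(t_2)$ has an aligned or an opposed completion. By Lemma 6(i), $z(t_3)$ or $z(t_1)$ has no zero entry, a contradiction. ∎

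Already for linear systems, $N|S|\ge n$ is necessary. The counts are therefore optimal for a chain with one sensor and for a negative loop with two sensors.

The classification also gives a simple sufficient condition for general graphs.

**Corollary 14.** Suppose that every component of $G$ with at least two nodes, together with the sensors it contains, is listed in Theorem 13. Suppose also that every other node is measured or leaky. Then the condition of Theorem 5(a) holds.

**Proof.** Let $\sigma\neq0$ satisfy $\sigma_S=0$. The first active component $C$ has no edge to $*$, and $\sigma_C\ne0$. If $|C|\ge2$, it does not pass, by the proof of Theorem 13. If it is a single node, it is opposed and unmeasured, hence leaky. In both cases $\sigma$ is not persistent. ∎

## 6 Example

Consider a hormonal negative feedback loop of Goodwin type with $n\ge3$ stages,
$$\dot x_1=g_1(x_n,u)-\beta_1x_1+w_1,\qquad \dot x_i=g_i(x_{i-1},u)-\beta_ix_i+w_i,\quad i=2,\dots,n.$$
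Assume that $\mathcal X$ is compact, convex and invariant, that $\mathcal U$ is compact, and that the $g_i$ are $C^1$. Assume also that $\partial g_1/\partial x_n<0$ and $\partial g_i/\partial x_{i-1}>0$ for $i\geq2$. The input may represent medication or a circadian drive.

Suppose that two consecutive hormones are measured. By Theorem 13, any $\lceil n/2\rceil$ blood samples determine the state in the absence of disturbances. For a three-stage axis, two samples suffice, whenever they are taken. By Theorem 5, inequality (2) holds for every sampling set, whatever the functions $g_i$ and the rates $\beta_i$, and Corollary 12 applies. By Corollary 14, inequality (2) remains valid if the loop feeds any acyclic network of unmeasured leaky compartments with bounded interaction strengths. No single hormone of the loop provides this guarantee.

Now let $n\ge4$ and add one arc $1\to3$. A continuous record of $x_2$ alone still determines the state, because $z_2\equiv0$ implies successively that $z_1,z_n,z_{n-1},\dots,z_3$ vanish identically. However, $\bar G$ is now branched and contains a triangle. By Theorem 13, a guarantee for sampled measurements requires at least $n-1$ sensors. One additional interaction has raised the required number from two to at least $n-1$.

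This last statement concerns the whole compatible class, which includes systems whose inputs modulate the interaction strengths. A particular branched model may be sample-based i-iIOSS with fewer sensors, but a proof must then use more than its graph and its set of leaky nodes. We make no claim about the specific six-state model simulated in [1].

## 7 Conclusion

We characterized the signed graphs and sensor sets for which every compatible nonlinear system is sample-based exponentially i-iIOSS under all sampling sequences with bounded gaps. The condition involves no parameter values and no sampling rate, and it implies robust stability of sample-based MHE for sufficiently long horizons. Among strongly connected graphs, chains and loops admit such a guarantee with one and two sensors, respectively. For every other strongly connected graph, at most two state variables can remain unmeasured.

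## Appendix A: Proof of Lemma 9

If $C$ is not mixed, then $\mathcal T_C=\{\sigma_C\}$ and there is nothing to prove. Assume from now on that $C$ is mixed.

### A.1 Thin components

Flipping a node with one frustrated and one satisfied edge shifts the frustration from the first edge to the second. This flip is a move if the frustrated edge carries an arc into the node.

On a path, shifts in both directions are moves. Both end vertices have fixed signs, so an element of $\mathcal T_C$ is determined by its set of frustrated edges. Shifts connect all edge sets of a given size. Since both kinds of edges occur, we can place one of each at any interior node and flip that node. We can also place a satisfied edge at either end.

On a cycle of length $\ell$, shifts in the direction of the directed cycle are moves. Represent the $k$ frustrated edges, $0<k<\ell$, by integers modulo $\ell$ with
$$p_1<\dots<p_k<p_{k+1}:=p_1+\ell .$$
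Any list $q$ of the same form with $q_m\ge p_m$ for all $m$ can be reached. Indeed, if $p_m<q_m$ and the next edge is frustrated, then $p_{m+1}=p_m+1\le q_m<q_{m+1}$. Since $k<\ell$, repeating this argument cyclically finds a frustration that is short of its target and can advance.

Every set of $k$ edges has such a representation $q$. Moreover, the choice $q_m=p_{m+1}$ flips every node exactly once. The frustrated set determines the configuration up to a global sign, so all claims follow.

### A.2 Thick components

Here $\mathcal T_C$ is the set of all mixed configurations. If there are parallel edges, every configuration is mixed. Otherwise $|C|\ge3$, and among the at least four configurations with a prescribed $\tau_i$, at most one is aligned and at most one is opposed. Thus every node takes both signs in $\mathcal T_C$.

Fix mixed configurations $\tau$ and $\tau'$. To reach $\tau'$ from $\tau$, we argue backwards with signed pebbles. Two devices are adapted from the unsigned setting: reversing an arc by rotation around a cycle, due to Nehaniv and Rhodes (see [17, Lemma 4]), and exchanging pebbles at a branch vertex [18].

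**Requests.** A *request* places pebbles with signs $\pm1$ on distinct nodes of $C$. It is *feasible* if some configuration reachable from $\tau$ agrees with all its pebbles. We regard $*$ as carrying an immobile pebble of sign $+1$, which is not counted.

Let a pebble of sign $\pi$ lie at $i$, and let $j\to i$ be an arc of sign $s$, possibly with $j=*$. There are two operations.

- If $j$ is empty, the pebble may *slide* to $j$, where it has sign $s\pi$.
- If $j$ carries the sign $s\pi$, the pebble at $i$ may be removed. We call this a *merge*.

If the new request is feasible, then so is the old one, by a final move along $j\to i$.

Every slide can be undone by slides. To see this, choose a simple directed cycle through the arc, say of length $\ell$. The cycle has an empty node, so the slide can be continued to a rotation of all pebbles on the cycle by one position. After $2\ell$ such rotations, all positions and signs are restored.

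Pebbles may therefore slide in both directions along the edges within $C$. As $C$ is connected, $m$ pebbles can be brought onto any prescribed set of $m$ nodes. Whenever two pebbles are joined by a satisfied edge, a merge is possible.

The request $\tau'$ has a satisfied edge, so one merge leaves fewer than $|C|$ pebbles. It now suffices to show, by induction on $m$, that every request with $m<|C|$ pebbles is feasible. The case $m=0$ is trivial.

**One pebble.** If the pebble agrees with $\tau$, we are done. Otherwise slide it towards a nearest frustrated edge of $\tau$. It continues to disagree with $\tau$ along satisfied edges. At the frustrated edge it either crosses and then agrees with $\tau$, or it merges with the pebble at $*$.

**At least two pebbles, with parallel edges.** Occupy both ends of a pair of parallel edges. One of the two edges is satisfied, so a merge is possible.

**At least two pebbles, without parallel edges.** Some node $p\in C$ has three distinct neighbours $q_1,q_2,q_3$ in $C^*$.

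Suppose first that $m\ge3$ or that one of these neighbours is $*$. Arrange that all three neighbours are occupied and $p$ is empty. Multiply the sign of each of the three pebbles by the sign of its edge to $p$. Two of the products agree, and at least one of these two pebbles is mobile. Slide it to $p$. Its edge to the other pebble is then satisfied, so a merge is possible.

It remains to treat $m=2$ with $q_1,q_2,q_3\in C$. Place the pebbles on $q_1$ and $q_2$. If the two products agree, merge as before. Otherwise exchange the pebbles through $p$ and $q_3$, which reverses the signs at both $q_1$ and $q_2$. Thus the request is connected by slides to its negative. The same then holds for every request obtained from it by slides.

If $C^*$ has an edge $\{*,i\}$, bring a pebble to $i$. Either this request or its negative permits a merge.

If there is no such edge, then $\tau$ has a frustrated edge within $C$. Slide the pebble from $q_1$ to $p$, so that the two pebbles frustrate the edge $\{p,q_2\}$. A pair on an edge $\{i,j\}$ can be shifted to an adjacent edge $\{j,k\}$ by sliding from $j$ to $k$ and then from $i$ to $j$. The new edge is again frustrated by the pair. Since $C$ is connected, we can bring the pair onto a frustrated edge of $\tau$. There, the request or its negative agrees with $\tau$, so the request is feasible. ∎
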